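# Reinforcement Learning by Value-Gradients with a Discontinuous Greedy Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-gradient learning rests on two results of Fairbank (2008). One is that a particular weight update equals the policy gradient, provided the greedy policy is differentiable. The other is that a greedy trajectory whose value-gradients match their targets is locally extremal. We strengthen both for deterministic fixed-horizon problems with a random start point, subanalytic data and a twist condition on the model. No regularity of the greedy policy is assumed.

The expected total reward is shown to be Lipschitz in the weights, even though the greedy policy may jump and its derivatives may be unbounded. Its gradient is the known value-gradient update plus an explicit switching update. This gives a convergent algorithm for an exactly greedy policy on a nonlinear function approximator. Without the switching update, learning can converge to the worst possible weights.

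Local extremality is then upgraded to local optimality. With $d$ weights, all but at most $d$ of the sampled trajectories that match their targets are locally optimal, simultaneously for all weight vectors. If the targets are matched only to within $\epsilon$, the expected violation of the first- and second-order optimality conditions is $O(\epsilon)$. Both bounds are sharp, and both hold for every bootstrapping parameter.

## 1. Introduction

A learned value function is usually turned into behaviour by a greedy policy. When the value function is a neural network, the maximisation inside that policy is generally not concave. A small change to the weights can then move the chosen action from one peak to another, and so change the rest of the trajectory. This paper studies value-gradient learning (VGL) in that situation, for episodic problems with a known deterministic model.

Fairbank (2008, Section 2.1) showed that the update VGL$\Omega(1)$ is gradient ascent on the total reward wherever the greedy policy is differentiable. He noted that jumps of the policy stop this from being a full convergence proof, and proposed settings in which jumps cannot occur. His Theorem 7 shows that a greedy trajectory which meets the VGL objective is locally extremal. His Corollary 8 gives local optimality when the model is concave or every action is saturated.

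Our starting point is that a greedy trajectory depends in a Lipschitz way on its *end* point, however badly it depends on its start point (Section 1.2). Section 1.3 shows that the jumps cannot be ignored. Section 2 gives the exact policy gradient in their presence (Theorem 8) and a convergent algorithm (Theorem 9). Section 3 proves local optimality without concavity of the total reward or saturation (Theorem 11), together with an approximate version (Theorem 12). Section 4 gives conclusions and limitations. The published results that we use are stated in Appendix A as (S1)–(S6).

VGL descends from Dual Heuristic Programming (Werbos, 1998). Fairbank and Alonso (2011) extended the two results above to vector actions, and Fairbank, Alonso and Prokhorov (2013) developed the equivalence with back-propagation through time. These are the closest works we know, and their convergence statements keep the smoothness conditions. Fairbank and Alonso (2012) give divergence examples for the other VGL updates.

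The deterministic policy gradient theorem (Silver et al., 2014) also needs a differentiable policy. It is known that discontinuities bias pathwise gradients (Suh et al., 2022), and that a surface integral corrects the bias when the boundaries are prescribed (Lee et al., 2018). Gradients through an arg max have been obtained for finite sets of alternatives (McAllester et al., 2010) and for randomly perturbed linear objectives (Berthet et al., 2020). In our problem the boundaries come from a chain of unperturbed, non-concave, continuous maximisations. The main work is to show that they move at bounded speed, and that the unbounded derivatives between them are uniformly integrable.

Several ideas are borrowed. Lemmas 1 and 2 adapt the twist and shortening arguments of optimal transport (Villani, 2009, ch. 8 and 10). Lemma 10 is the classical verification inequality (Krotov, 1996). The dimension count in Theorem 11 follows Sontag (2002).

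### 1.1 Problem Notation and Definitions

**Model.** The horizon $F\ge1$ is fixed. States lie in $\mathbb R^n$, actions lie in a compact box $\mathcal A\subset\mathbb R^m$, and $x_{t+1}=f_t(x_t,a_t)$. The total reward of $\mathbf a=(a_0,\dots,a_{F-1})$ is
$$R(x_0,\mathbf a)=\sum_{t<F}r_t(x_t,a_t)+r_F(x_F).$$
The start point has a bounded density $\rho$, which vanishes outside an open cube $X$ of side $c$. Let $S$ be a compact box whose interior contains every state reachable from the closure of $X$.

**Value Function.** The function approximator is $V_t(x,w)$, for $1\le t\le F$, with weights in a bounded open box $W\subset\mathbb R^d$. The value-gradient is $G_t=\nabla_xV_t$.

**Tame Functions.** We write *tame* for globally subanalytic. We assume that $\rho$ is tame, and that all $f_t,r_t,V_t$ are $C^2$ on the whole space and tame on compact boxes. This admits all analytic functions, including networks of any size with sigmoid, tanh or softplus units, and all $C^2$ splines.

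**Greedy Policy.** Define
$$Q_t(x,a,w)=r_t(x,a)+V_{t+1}(f_t(x,a),w),\qquad \psi_t(x,w)=\max_{a\in\mathcal A}Q_t(x,a,w).$$
Any maximiser is a *greedy action*, and a *greedy trajectory* uses only greedy actions. The policy $\pi_t(x,w)$ takes the lexicographically first maximiser. It generates the trajectory $\tau(x_0,w)=(x_0,a_0,x_1,\dots,x_F)$, with total reward $R^\pi(x_0,w)$. These functions are bounded and tame. The objective is
$$J(w)=\int_X\rho(x_0)R^\pi(x_0,w)\,dx_0 .$$

**Shorthand Notation.** A time subscript without arguments means evaluation along the trajectory. Gradients are columns and $\partial$ denotes a Jacobian, so $\partial_wG_t$ is $n\times d$. Let $V'_t$ be the reward collected from time $t$ onwards, and let $q_t=\nabla_xQ_t(x_t,a_t,w)$. Where $\pi_t$ is differentiable in $x$, let $A_t$ be the Jacobian of $x\mapsto f_t(x,\pi_t(x,w))$. Constants $C$ may depend on the model, the approximator, $\rho$ and $W$, but never on $w$, $\lambda$ or $\epsilon$.

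**Target Value-Gradient.** For $\lambda\in[0,1]$,
$$G'_F=\nabla r_F(x_F),\qquad G'_t=q_t+\lambda A_t^T(G'_{t+1}-G_{t+1}),\tag{1}$$
with the last term omitted when $\lambda=0$. This is Eq. 6 of Fairbank (2008), simplified by the identity $(\partial_x\pi_t)^T\nabla_aQ_t=0$. For $\lambda=1$ it gives $G'_t=\nabla_xV'_t$.

**Twist Condition.** Let $P$ be a closed ball containing all the vectors $G_{t+1}(f_t(x,a),w)$ with $x\in S$, $a\in\mathcal A$ and $w\in W$. Let $H_t(x,a,p)=r_t(x,a)+p\cdot f_t(x,a)$ be the Hamiltonian. We assume that, for some $\mu>0$, it is $\mu$-strongly concave in $a\in\mathcal A$ for all $(x,p)\in S\times P$. Its maximiser $\hat a_t(x,p)$ is then Lipschitz, and so are
$$Y_t(x,p)=f_t(x,\hat a_t(x,p)),\qquad Z_t(x,p)=\nabla_xH_t(x,\hat a_t(x,p),p),$$
where $\nabla_x$ acts on the first argument only. We also assume that on $S\times P$,
$$|Y_t(x,p)-Y_t(x',p)|\ge\mu|x-x'|,\qquad |Z_t(x,p)-Z_t(x,p')|\ge\mu|p-p'|.\tag{2}$$
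Thus Pontryagin's equations determine a step uniquely in both directions of time. The condition does not restrict the curvature of $V$, so $Q_t$ may have many peaks.

All of these assumptions are in force throughout the paper.

#### 1.1.1 Examples of the Twist Condition

Let $f(x,a)=h(x)+Ba$ and $r(x,a)=r^S(x)-r^A(a)$. Here $h$ is a diffeomorphism of $\mathbb R^n$, the matrix $B$ has any rank, $r^A$ is strongly convex, and $r^S$ need not be concave. Then $\hat a$ depends only on $p$. The two differences in Eq. 2 are $h(x)-h(x')$ and $(\partial h)^T(p-p')$, so the condition holds for *every* approximator. This class includes Fairbank's Toy Problem with $k>0$ and actions in a box.

The condition also holds for Euler steps $f=x+\Delta(b(x)+B(x)a)$ and $r=\Delta(r^S(x)-r^A(a))$, once $\Delta$ is small for the given $S$ and $P$. Indeed, $Y-x$ and $Z-p$ then have Lipschitz constants $O(\Delta)$.

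### 1.2 Following a Greedy Trajectory Backwards

**Lemma 1** *Any two greedy trajectories, for weights $w$ and $w'$, satisfy*
$$|(x_0,a_0,\dots,x_t)-(x'_0,a'_0,\dots,x'_t)|\le C(|x_t-x'_t|+|w-w'|).\tag{3}$$
*Any two greedy steps from states in $S$, for the same weights, satisfy*
$$|a_t-a'_t|+|x_{t+1}-x'_{t+1}|\le C(|x_t-x'_t|+|q_t-q'_t|).\tag{4}$$

Proof: Consider a greedy step from $x$ to $y$ with action $a$, and put $p=G_{t+1}(y,w)$. Since $\nabla_aQ=\nabla_aH(x,a,p)$, the action satisfies the first-order condition for the concave function $H(x,\cdot,p)$. Hence $a=\hat a(x,p)$, $y=Y(x,p)$ and $q=Z(x,p)$.

For two such steps, Eq. 2 gives
$$\mu|x-x'|\le|y-y'|+C|p-p'|,\qquad \mu|p-p'|\le|q-q'|+C|x-x'|.$$
We also have $|p-p'|\le C(|y-y'|+|w-w'|)$. Since $\hat a$ is Lipschitz, the first inequality gives Eq. 3 by iterating backwards. Since $\hat a$ and $Y$ are Lipschitz, the second gives Eq. 4. ∎

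**Lemma 2** *For every $w$, the state $x_t$ has a density bounded by $C$, and almost every start point has only one greedy trajectory. The function $J$ is continuous.*

Proof: Let $E\subset S$. By Eq. 3, the start points having some greedy trajectory with $x_t\in E$ form a Lipschitz image of a subset of $E$. Their outer measure is therefore at most $C$ times that of $E$. This gives the density bound.

The Lipschitz function $\psi_t(\cdot,w)$ is differentiable almost everywhere. At such a point every greedy action has $q_t=\nabla_x\psi_t$, so the greedy action is unique by Eq. 4. Taking $E$ to be the exceptional null set proves uniqueness of the trajectory.

Limits of greedy trajectories are greedy. So $w_k\to w$ implies $\tau(x_0,w_k)\to\tau(x_0,w)$ for almost every $x_0$, and $J(w_k)\to J(w)$ by dominated convergence. ∎

Let $I$ index the components of $\pi_t$ that lie strictly inside their bounds. By (S1), there is an open dense tame set $O_t\subset\operatorname{int}S\times W$ on which $\pi_t$ is $C^2$ and $I$ is locally constant. Subscripts $I$ denote derivatives with respect to these components.

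**Lemma 3** *On $O_t$, the matrix $Q_{II}$ is negative definite. Define $\Omega_{t+1}=-f_IQ_{II}^{-1}f_I^T$, or zero if $I$ is empty. Then the Jacobian of $w\mapsto f_t(x,\pi_t(x,w))$ is $\Omega_{t+1}\partial_wG_{t+1}$.*

Proof: Fix $(x,w)\in O_t$, and let $a=\pi_t(x,w)$ and $p=G_{t+1}(f(x,a),w)$. The matrix $Q_{II}$ is negative semi-definite. Suppose that $\omega$ is supported on $I$ and that $\omega^TQ_{aa}\omega=0$. For small $s$, put
$$a'=a+s\omega,\qquad p'=G_{t+1}(f(x,a'),w),\qquad b=\hat a(x,p').$$
Then $\gamma=\psi(x)-Q(x,a')$ is $o(s^2)$.

The function $\psi-Q(\cdot,a')$ is non-negative, and has uniformly bounded second derivatives on a fixed neighbourhood of $x$. So its gradient at $x$ is $O(\sqrt\gamma)$. This says that
$$\nabla_xH(x,a',p')=Z(x,p)+o(s).$$

Strong concavity of $H$ gives $\nabla_aQ(x,a')\cdot(b-a')\ge\mu|b-a'|^2$. Thus, for $0<\theta\le1$,
$$\gamma\ge Q(x,a'+\theta(b-a'))-Q(x,a')\ge(\theta\mu-C\theta^2)|b-a'|^2.$$
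A small fixed $\theta$ gives $b-a'=o(s)$.

Together these show that $Z(x,p')-Z(x,p)=o(s)$. By Eq. 2, $p'-p=o(s)$, and so $b-a=o(s)$. Hence $s\omega=o(s)$, and $\omega=0$.

Finally, differentiating $Q_I=0$ with respect to $w$ gives $Q_{II}\,\partial_w\pi^I+f_I^T\partial_wG_{t+1}=0$. The other components of $\pi_t$ are locally constant. ∎

**Regular Points.** Call $(x_0,w)$ *regular* if $(x_t,w)\in O_t$ for every $t<F$. The regular points form an open tame set on which $\tau$ is $C^2$. This set has full measure, by Lemma 2 and Fubini's theorem. On it, Fairbank's update VGL$\Omega(1)$ is
$$u(x_0,w)=\sum_{t=1}^F(\partial_wG_t)^T\Omega_t(G'_t-G_t),\qquad\lambda=1.\tag{5}$$
We set $u=0$ elsewhere. The matrices $\Omega_t$ and $A_t$ need not be bounded.

### 1.3 Motivation for a Switching Update

Since almost every point is regular, one might hope that averaging Eq. 5 over start points is enough. It is not, even in the simplest problem.

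**Proposition 4** *There is a one-step Toy Problem, with an approximator affine in a single weight, such that for all $w\in W$,*
$$J(w)=J(0)+\tfrac14w^2,\qquad \mathbb E\,u(x_0,w)=-\tfrac32w .$$
*Moreover, the final reward can be modified so as to add any constant to $dJ/dw$, without changing the greedy trajectories or any derivative of the model or approximator along them.*

The proof is in Appendix B. The mean update strictly decreases $J$ at every $w\ne0$, and drives the weight to the global minimiser. The second statement shows that no rule using only derivatives along the greedy trajectories can recover the policy gradient.

## 2. A Learning Algorithm with Switching Updates

In this section $\lambda=1$.

By (S3), the non-regular points of $X\times W$ consist of finitely many oriented $C^1$ hypersurfaces, called *walls*, and a set of codimension at least two. On each wall, $\tau$ has one-sided limits $\tau^+$ and $\tau^-$, and both are greedy trajectories. After subdividing the walls, on each one either $\tau^+=\tau^-$ throughout, or there is a fixed first time $t$ with $a_t^+\ne a_t^-$. We call $t$ the *switching time*.

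**Switching Surface.** Let $\Sigma$ be the union of the walls of the second kind, and let $\Sigma_w=\{x_0:(x_0,w)\in\Sigma\}$. Let $\mathbf n=(\mathbf n_x,\mathbf n_w)$ be the unit normal to $\Sigma$ that points to the $+$ side. Lemma 6 shows that $\mathbf n_x\neq0$, so $\Sigma_w$ is a hypersurface with unit normal $\nu=\mathbf n_x/|\mathbf n_x|$. Square brackets denote the value of a quantity on $\tau^+$ minus its value on $\tau^-$.

**Switching Update.** At a point of $\Sigma$ with switching time $t$, pass the vector $\xi_t=[q_t]$ backwards along the shared part of the two trajectories, by $\xi_j=A_j^T\xi_{j+1}$. Define
$$\beta=\frac{[\nabla_wV_{t+1}]+\sum_{j=1}^t(\partial_wG_j)^T\Omega_j\xi_j}{\xi_0\cdot\nu},\qquad v=[V'_{t+1}-V_{t+1}]\,\beta.\tag{6}$$
The matrices here are evaluated at a nearby regular point on the $+$ side, and $\beta$ is the limit as that point approaches the wall. The brackets and $\nu$ are held fixed in this limit. When the first $t$ steps are regular at the wall itself, this is ordinary evaluation.

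The full update is
$$U(w)=\int_X\rho\,u\,dx_0+\int_{\Sigma_w}\rho\,v\,d\mathcal H^{n-1},\tag{7}$$
where $\mathcal H^{n-1}$ is surface measure. The second term learns the *difference in value* between the two states among which the greedy policy is undecided.

### 2.1 Equivalence to Policy-Gradient Learning

Write $\partial_i$ for the derivative with respect to the $i$th component of $x_0$.

**Lemma 5** *At regular points, $u=\nabla_wR^\pi$ and $|u|\le C\sum_i|\partial_i\tau|$.*

Proof: The identity is Fairbank's calculation. The chain rule gives
$$\nabla_wR^\pi=\sum_{t<F}(\partial_w\pi_t)^T\big(\nabla_ar_t+(\partial_af_t)^TG'_{t+1}\big).$$
Only the components in $I$ move, and for them $r_I=-f_I^TG_{t+1}$. Lemma 3 then gives Eq. 5.

For the bound, Eq. 3 shows that the variation $\dot\tau$ caused by any $(\dot x_0,\dot w)$ obeys
$$|\dot\tau|\le C(|\dot x_F|+|\dot w|).$$
Taking $\dot w=0$ shows that $\partial x_F/\partial x_0$ is invertible. So for any $\dot w$ we can choose $\dot x_0$ to make $\dot x_F=0$. With this choice, $|\dot x_0|\le|\dot\tau|\le C|\dot w|$, and
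$$|(\partial_w\tau)\dot w|=|\dot\tau-(\partial_{x_0}\tau)\dot x_0|\le C\Big(1+\sum_i|\partial_i\tau|\Big)|\dot w|.$$
Now $|\partial_i\tau|\ge1$, because $\tau$ contains $x_0$. The total reward is a Lipschitz function of $\tau$, and the bound follows. ∎

**Lemma 6** *On $\Sigma$ we have $|\mathbf n_w|\le C|\mathbf n_x|$. The limit in Eq. 6 exists, and $v=[R^\pi]\,\mathbf n_w/|\mathbf n_x|$. In particular, $v$ is bounded.*

Proof: Fix a point $z$ of a wall with switching time $t$, and let $T$ be the tangent space of the wall at $z$. Along the wall, the shared state $x_t$ and the actions $a_t^\pm$ are $C^1$, and
$$Q_t(x_t,a^+_t,w)=Q_t(x_t,a^-_t,w).\tag{8}$$
This gives $[r_t]=-[V_{t+1}]$, and so $[R^\pi]=[V'_{t+1}-V_{t+1}]$.

Now differentiate Eq. 8 along a curve in the wall through $z$. The terms $\nabla_aQ_t\cdot\dot a_t^\pm$ vanish, since each $a_t^\pm$ is a curve in $\mathcal A$ passing through a maximiser. Therefore
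$$\zeta\cdot(\dot x_t,\dot w)=0,\qquad\text{where }\ \zeta=\big([q_t],[\nabla_wV_{t+1}]\big).$$
By Eq. 4 we have $[q_t]\ne0$, and
$$|[\nabla_wV_{t+1}]|\le C|[x_{t+1}]|\le C|[q_t]|.\tag{9}$$

By Eq. 3, the linear map $\iota:(\dot x_0,\dot w)\mapsto(\dot x_t,\dot w)$ is injective on $T$, with an inverse of norm at most $C$. Its image lies in $\zeta^\perp$, and equals $\zeta^\perp$ because the dimensions agree. Given any $\dot w$, take
$$\dot x_t=-\frac{[\nabla_wV_{t+1}]\cdot\dot w}{|[q_t]|^2}\,[q_t].$$
Then $(\dot x_t,\dot w)\in\zeta^\perp$, and $|\dot x_t|\le C|\dot w|$ by Eq. 9. So $T$ contains a vector $(\dot x_0,\dot w)$ with $|\dot x_0|\le C|\dot w|$. Choosing $\dot w=\mathbf n_w$ gives $|\mathbf n_w|^2=-\mathbf n_x\cdot\dot x_0\le C|\mathbf n_x||\mathbf n_w|$. This proves the first claim, however small the jump is.

It remains to identify $\beta$. Let regular points $z_k$ tend to $z$ from the $+$ side. Let $\Phi_k$ be the Jacobian of $(x_0,w)\mapsto(x_t,w)$ at $z_k$. By Lemma 3, variations obey $\dot x_{j+1}=A_j\dot x_j+\Omega_{j+1}(\partial_wG_{j+1})\dot w$. Hence
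$$\chi_k:=\Phi_k^T\zeta=\Big(\xi_0,\ [\nabla_wV_{t+1}]+\sum_{j=1}^t(\partial_wG_j)^T\Omega_j\xi_j\Big),$$
with the matrices evaluated at $z_k$. Eq. 3 bounds $\Phi_k^{-1}$, so $|\chi_k|\ge|\zeta|/C$.

Let $\dot z\in T$. By the tangent-space property in (S3), there are vectors $\dot z_k\to\dot z$ with $\Phi_k\dot z_k\to\iota\dot z$. Then $\chi_k\cdot\dot z_k\to\zeta\cdot\iota\dot z=0$. So every limit point of $\chi_k/|\chi_k|$ is orthogonal to $T$, and equals $\pm\mathbf n$. The ratio defining $\beta$ is unchanged when $\chi_k$ is multiplied by a non-zero scalar. It therefore tends to $\mathbf n_w/(\mathbf n_x\cdot\nu)=\mathbf n_w/|\mathbf n_x|$. ∎

**Sampling Along a Line.** Choose $i$ uniformly from $\{1,\dots,n\}$. Let $\ell$ be the segment across $X$, parallel to the $i$th axis, through a uniformly random point of $X$. At regular points put $\theta_i=|\partial_i\tau|/\sum_j|\partial_j\tau|$, and elsewhere put $\theta_i=1/n$. Define
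$$\hat U(w)=nc^{n-1}\Big(\int_\ell\rho\,\theta_i\,u\,dx_0^i+\sum_{x_0\in\ell\cap\Sigma_w}\rho\,|\nu^i|\,v\Big).\tag{10}$$

**Lemma 7** *For every $w$, the integrals in Eq. 7 converge absolutely, $|\hat U(w)|\le C$, and $\mathbb E\,\hat U(w)=U(w)$.*

Proof: By Lemma 5, $\theta_i|u|\le C|\partial_i\tau|$. The integral of $|\partial_i\tau|$ is at most the variation of $\tau$ along $\ell$, which is uniformly bounded by (S2). A non-zero term of the sum has $\nu^i\ne0$, so it comes from an isolated point of $\ell\cap\Sigma_w$. There are boundedly many such points by (S2), and each term is bounded by Lemma 6. Thus Eq. 10 is bounded, even with $|u|$ and $|v|$ in place of $u$ and $v$.

By Fubini's theorem and the area formula, the expectation of Eq. 10 is
$$\sum_i\Big(\int_X\rho\,\theta_iu\,dx_0+\int_{\Sigma_w}\rho\,(\nu^i)^2v\,d\mathcal H^{n-1}\Big)=U(w).$$
The same calculation with $|u|$ and $|v|$ gives absolute convergence, uniformly in $w$. ∎

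**Theorem 8** *The expected total reward $J$ is Lipschitz on $W$, and $\nabla J(w)=U(w)$ for almost every $w$.*

Proof: Let $\varphi$ be a smooth function with compact support in $W$, and fix a weight component $w^j$. Almost every line in $X\times W$ parallel to the $w^j$ axis misses the set of codimension two. By the area formula, almost every such line also meets the walls only transversally.

Along such a line $\rho$ is constant. The function $R^\pi$ is bounded and piecewise monotone. It has derivative $u^j$ between walls, and jumps by $[R^\pi]\operatorname{sgn}\mathbf n_w^j$ on crossing $\Sigma$. Integrate by parts along each line, and collect the jumps with the area formula. Doing this for every $j$ gives
$$-\int_WJ\,\nabla\varphi\,dw=\int_{X\times W}\varphi\rho\,u\,dx_0\,dw+\int_\Sigma\varphi\rho\,[R^\pi]\,\mathbf n_w\,d\mathcal H^{n+d-1}.$$

By Lemma 6, $[R^\pi]\mathbf n_w=v|\mathbf n_x|$. The projection of $\Sigma$ to $W$ has Jacobian $\sqrt{1-|\mathbf n_w|^2}=|\mathbf n_x|$. So, by the coarea formula, the right-hand side is $\int_W\varphi\,U\,dw$. Lemma 7 justifies each integration.

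Thus $U$ is the distributional gradient of $J$. Since $U$ is bounded and $J$ is continuous, $J$ is Lipschitz and $\nabla J=U$ almost everywhere. ∎

**Remark:** If the greedy policy is continuous, then $\Sigma$ is empty and Theorem 8 is Fairbank's equivalence, averaged over start points. Even then, the theorem does not need $Q_{aa}$ to be everywhere invertible.

### 2.2 Convergence

Let $W_0\subset W$ be a compact box, with projection $\Pi$ and normal cone $\mathcal N(w)$. Call $w\in W_0$ *stationary* if $0\in\partial J(w)-\mathcal N(w)$, where $\partial J$ is the Clarke subdifferential.

Choose learning rates $\alpha_k>0$ with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Choose radii $\eta_k\to0$ with $0<\eta_k<\operatorname{dist}(W_0,\mathbb R^d\setminus W)$. At iteration $k$, draw $\tilde w_k$ uniformly from the ball of radius $\eta_k$ about $w_k$, draw a fresh line, and set
$$w_{k+1}=\Pi\big(w_k+\alpha_k\hat U(\tilde w_k)\big).\tag{11}$$
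The radii may shrink arbitrarily fast. They serve only to avoid the null set in Theorem 8.

**Theorem 9** *From any $w_0\in W_0$, with probability one, $J(w_k)$ converges and every limit point of $(w_k)$ is stationary.*

Proof: We apply (S6) with $\mathcal G=\partial J-\mathcal N$. Write Eq. 11 as
$$w_{k+1}=w_k+\alpha_k(g_k-b_k+e_k).$$
Here $g_k$ is the conditional mean of $\hat U(\tilde w_k)$ given the past, $e_k=\hat U(\tilde w_k)-g_k$, and $b_k\in\mathcal N(w_{k+1})$ is the effect of the projection. We have $|b_k|\le|\hat U(\tilde w_k)|\le C$. The $e_k$ are bounded martingale differences, so $\sum\alpha_ke_k$ converges almost surely.

By Theorem 8, $g_k$ is the average of $\nabla J$ over a ball of radius $\eta_k$ about $w_k$. Suppose that $w_k\to\bar w$ along a subsequence. Since $\partial J$ is upper semicontinuous with convex values, $\operatorname{dist}(g_k,\partial J(\bar w))\to0$ along it. Also $w_{k+1}\to\bar w$, and $W_0$ is a box, so eventually $b_k\in\mathcal N(\bar w)$. Hence $\operatorname{dist}(g_k-b_k,\mathcal G(\bar w))\to0$.

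By Theorem 8 and (S5), $J$ is Lipschitz and definable, so it obeys the chain rule in (S6). The velocity of an absolutely continuous curve in $W_0$ is almost everywhere orthogonal to $\mathcal N$. Along a solution of $\dot w\in\mathcal G(w)$ we therefore have $\dot J=|\dot w|^2$. A solution starting at a non-stationary point cannot be constant, so $J$ is non-decreasing and non-constant along it.

Finally, the stationary set is definable, and so is a finite union of connected $C^1$ manifolds. Along a path in one of them, the chain rule applied to an element of $\partial J\cap\mathcal N$ gives $\dot J=0$. So $J$ takes finitely many values on the stationary set. ∎

## 3. Optimal Trajectories

Now let $\lambda\in[0,1]$ be arbitrary. The results of this section concern the VGL objective itself, so they apply however the weights were found.

**Learned and Locally Optimal Trajectories.** The *error* of a greedy trajectory is $e=\max_{1\le t\le F}|G'_t-G_t|$, whenever Eq. 1 defines it. For each $w$, it is defined for almost every start point, by (S1) and Lemma 2. The trajectory is *learned* if $e=0$. It is *locally optimal* if its action sequence is a local maximiser of $R(x_0,\cdot)$ on $\mathcal A^F$.

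**Optimality Defect.** The *defect* $\sigma$ of a trajectory is the infimum of those $s\ge0$ for which some vector $b$ with $|b|\le s$ satisfies
$$R(x_0,\mathbf a')\le R(x_0,\mathbf a)+b\cdot(\mathbf a'-\mathbf a)+s|\mathbf a'-\mathbf a|^2$$
for all $\mathbf a'\in\mathcal A^F$ near $\mathbf a$. If no action is at a bound, then $\sigma$ is the larger of $|\nabla_{\mathbf a}R|$ and half the top eigenvalue of $\nabla^2_{\mathbf a}R$. Extremality controls only the first of these.

**Bellman Residual.** Put $\delta_t=\psi_t-V_t$ for $1\le t<F$, and $\delta_F=r_F-V_F$. Where the derivatives exist, Eq. 1 gives
$$\nabla_x\delta_t(x_t)=(G'_t-G_t)-\lambda A_t^T(G'_{t+1}-G_{t+1}),\tag{12}$$
with the last term omitted when $t=F$ or $\lambda=0$.

**Lemma 10** *Every action sequence $\mathbf a'$ from $x_0$, with states $x'_t$, satisfies*
$$R(x_0,\mathbf a')\le\psi_0(x_0,w)+\sum_{t=1}^F\delta_t(x'_t,w).\tag{13}$$
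*Equality holds for greedy trajectories.*

Proof: Sum the inequalities $r_t(x'_t,a'_t)\le\psi_t(x'_t,w)-V_{t+1}(x'_{t+1},w)$ and add $r_F(x'_F)$. Each inequality is an equality for a greedy action. ∎

**Theorem 11** *Draw a sequence of start points independently from $\rho$. With probability one, the following holds for all $w\in W$ and all $\lambda$ at once: at most $d$ of the start points have a learned greedy trajectory that is not locally optimal. The number $d$ cannot be reduced.*

Proof: By Eq. 1, a trajectory that is learned for some $\lambda$ is learned for $\lambda=0$. So take $\lambda=0$. Let $B$ be the set of pairs $(x_0,w)$ having a learned greedy trajectory that is not locally optimal. It has a first-order definition, so it is tame.

We first show that each slice $B_w$ is null. Let $E_t\subset S$ be the tame set on which $\delta_t(\cdot,w)$ is differentiable with zero gradient. By (S1), the set $E_t\setminus\operatorname{int}E_t$ is null, and so is the set on which $\delta_t(\cdot,w)$ is not differentiable. By Lemma 2, almost every start point has a unique greedy trajectory, and it avoids these sets at every $t$.

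If that trajectory is learned, Eq. 12 gives $x_t\in\operatorname{int}E_t$. So each $\delta_t$ is constant near $x_t$. The right-hand side of Eq. 13 is then constant for $\mathbf a'$ near $\mathbf a$, and the trajectory is locally optimal. Thus $B_w$ is null, and $\dim B_w\le n-1$.

It follows that the tame set
$$\{(x^{(1)},\dots,x^{(d+1)},w):\ x^{(i)}\in B_w\text{ for all }i\}$$
has dimension at most $d+(d+1)(n-1)=(d+1)n-1$. Its projection to $X^{d+1}$ is null. Almost surely, none of the countably many $(d+1)$-tuples of distinct samples lies in this projection. This proves the bound.

For sharpness, take $F=1$, $\mathcal A=[-1,1]$, $f_0=x+a$, $r_0=-a^2/2$ and $W=(-1,1)^d$. For $i=1,\dots,d$ and $|y-5i|\le2$, let
$$r_1(y)=(y-5i)^2,\qquad V_1(y,w)=w^iy,$$
and extend these as $C^2$ splines. Let $x_0$ be uniform on the union of the intervals $|x-5i|<\frac12$.

From $x_0=5i+z$, the greedy action is $w^i$, with $G_1=w^i$ and $G'_1=2(z+w^i)$. The trajectory is learned when $w^i=-2z$. That action is the strict *minimiser* of $R=-a^2/2+(z+a)^2$. Almost surely every interval contains a sample, and then one weight vector makes $d$ such trajectories learned. ∎

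An approximator of limited flexibility may be unable to learn more than $d$ trajectories exactly. The next theorem does not require it to.

**Theorem 12** *There is a constant $C$ such that, for all $w\in W$, $\lambda\in[0,1]$ and $\epsilon\ge0$,*
$$\mathbb E\big(\sigma\,\mathbf 1\{e\le\epsilon\}\big)\le C\epsilon.\tag{14}$$
*The order $\epsilon$ cannot be improved.*

Proof: Let $g_t(x,w)=\nabla_x\delta_t(x,w)$ where this exists, and let it be zero elsewhere. This is a bounded tame function on $S\times W$. Let $h_t=\|\nabla_x^2\delta_t\|$. Fix $w$. Almost surely, each $\pi_t$ and each $\delta_t$ is $C^2$ in $x$ near $x_t$.

The right-hand side of Eq. 13 touches $R(x_0,\cdot)$ from above at $\mathbf a$. The states $x'_t$ have bounded first and second derivatives with respect to $\mathbf a'$. Taylor's theorem therefore gives $\sigma\le C\sum_t(|g_t|+h_t)$. Also $\sigma\le C$, because $R$ is $C^2$. Hence
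$$\sigma\le C\sum_{t=1}^F\big(|g_t|+\min(1,h_t)\big).\tag{15}$$

For $1\le t<F$, Eq. 4 with $q_t=\nabla_x\psi_t$ gives $\|A_t\|\le C(1+h_t)$. So by Eq. 12 there is a constant $C_1$ such that $e\le\epsilon$ implies $|g_t|\le C_1\epsilon(1+h_t)$ for every $t$. On this event, the $t$th term of Eq. 15 is at most the value at $x_t$ of
$$C_1\epsilon(1+h)\;+\;h\,\mathbf 1\{|g|\le2C_1\epsilon\}\;+\;\mathbf 1\{h>1,\ |g|\le2C_1\epsilon h\},$$
where we have dropped the subscript $t$. By Lemma 2, it is enough to show that each of these three terms has Lebesgue integral at most $C\epsilon$ over $S$.

- We have $h\le\sum_{i,j}|\partial g^i/\partial x^j|$. By (S2), each $g^i$ has uniformly bounded variation along lines. So $\int_Sh\le C$, which deals with the first term.

- On an interval in direction $j$ where $g^i$ is monotone, the integral of $|\partial g^i/\partial x^j|$ over the part with $|g^i|\le2C_1\epsilon$ is at most $4C_1\epsilon$. Each line has boundedly many such intervals. This deals with the second term.

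- Where the third term is non-zero, some $i,j$ have $|\partial g^i/\partial x^j|\ge h/n>0$. For these, $|g^i|\le2nC_1\epsilon\,|\partial g^i/\partial x^j|$. By (S4), such points have length at most $C\epsilon$ on each line in direction $j$.

Fubini's theorem completes the proof of Eq. 14. The constants are uniform in $w$ because $g_t$ is jointly tame in $(x,w)$.

For sharpness, take $F=1$, $\mathcal A=[-1,1]$, $f_0=x+a$, $r_0=-a^2/2$, $r_1=-y^2$ and $V_1=-y^2+wy$, with $|x_0|<1$ and $|w|<1$. The greedy action $(w-2x_0)/3$ is interior, and $e=\sigma=|w|$ from every start point. ∎

**Corollary 13** *Draw $N\ge2$ independent start points, and let $0<\gamma<1$. With probability at least $1-\gamma$, for all $w$, $\lambda$, $\epsilon\ge0$ and $\kappa>0$ at once, the number of their trajectories with $e\le\epsilon$ and $\sigma\ge\kappa$ is at most*
$$C\big(N\epsilon/\kappa+\log(N/\gamma)\big).$$

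Proof: The sets $\{x_0:e\le\epsilon,\ \sigma\ge\kappa\}$ form a tame family, so they have finite VC dimension. Each has probability at most $C\epsilon/\kappa$, by Eq. 14. For a family of finite VC dimension, with probability at least $1-\gamma$, every empirical frequency is at most twice the true probability plus $C\log(N/\gamma)/N$. This is the relative deviation inequality of Vapnik and Chervonenkis (see Boucheron et al., 2005, Section 5.1). ∎

**Remark:** These conclusions do not follow from extremality, even from extremality at every start point. In the example of Theorem 11, the policy $a=-2z$ is extremal from every start point, and is the worst policy. Theorem 12 shows that for any approximator, the greedy trajectories which come close to this policy and have error at most $\epsilon$ have total probability $O(\epsilon)$.

## 4. Conclusions

The contributions of this paper are as follows.

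- The equivalence between VGL and policy-gradient learning extends to discontinuous greedy policies, once the switching update is added. This gives convergence with an exactly greedy policy and a nonlinear approximator, with no concavity assumption on $Q$.

- Value-gradients along the greedy trajectories do not determine the policy gradient. The missing information is one value error, $[V'-V]$, at each switch.

- Learning the value-gradients enforces local optimality, with at most one exceptional start point per weight. Approximate learning enforces the second-order conditions at a linear rate.

There are also limitations. We use a fixed horizon, tame functions, a random start point and the twist condition, none of which Fairbank's two results require. Appendix B shows that the last two cannot simply be dropped. The constants are not explicit, and may grow quickly with the horizon and the size of the approximator. Each iteration needs exact greedy actions, a one-dimensional integral and the location of the switches on a segment. Theorem 9 gives stationary limit points, not global optima, and like the original equivalence it is confined to $\lambda=1$.

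## Appendix A. Results Used from the Literature

The tame sets are those definable in the o-minimal structure $\mathbb R_{\rm an}$. For (S1)–(S3), see van den Dries (1998) and van den Dries and Miller (1996).

**(S1) Dimension.** Sets and functions defined from tame ones by first-order formulas are tame. A tame function on a box is $C^2$ outside a closed tame set of lower dimension. For a tame subset of $\mathbb R^k$, being null, having empty interior and having dimension less than $k$ are equivalent. Projections do not increase dimension. A tame set whose fibres over $\mathbb R^d$ have dimension at most $k$ has dimension at most $k+d$. Tame families have finite VC dimension.

**(S2) Uniform Monotonicity.** For each tame real function there is a number $K$ such that the intersection of its domain with any line splits into at most $K$ points and intervals, on each of which the function is continuous and monotone. In particular, a tame set meets each line in boundedly many components.

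**(S3) Walls.** Let $\tau$ be a bounded tame map on an open box in $\mathbb R^D$, and let it be $C^1$ on a dense open tame set $O$. Apart from a set of dimension at most $D-2$, the complement of $O$ is a finite disjoint union of tame oriented $C^1$ hypersurfaces, with the following properties.

- Near each of its points, such a hypersurface coincides with the complement of $O$.
- The map $\tau$ has one-sided limits $\tau^\pm$, which are $C^1$ on the hypersurface.
- If $z_k\to z$ from the $+$ side, every tangent vector to the graph of $\tau^+$ over $z$ is a limit of tangent vectors to the graph of $\tau$ over $z_k$.

The hypersurfaces can be chosen compatibly with finitely many given tame sets.

This is Whitney stratification applied to the closure of the graph of $\tau|_O$. The frontier of the graph has dimension less than $D$, so its fibres are finite outside a set of dimension at most $D-2$. A one-sided cluster set is connected, and is therefore a single point. The third property is Whitney's condition (a).

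**(S4) Logarithmic Derivatives.** For each tame real function $g$ and each coordinate $y$, there is a constant $C$ with the following property. On every line in direction $y$, the set where $\partial_yg\ne0$ and $|g|\le\epsilon|\partial_yg|$ has length at most $C\epsilon$.

This follows from the preparation theorem (Lion and Rolin, 1997; see Cluckers and Miller, 2011, Theorem 2.4). That theorem splits each line into boundedly many points and intervals, such that on each interval
$$g=c_0|y-y_0|^{r}\,\Psi\big(c_1|y-y_0|^{r_1},\dots,c_k|y-y_0|^{r_k}\big).$$
The numbers $c_i$ and $y_0$ depend on the line and the interval. The exponents and the function $\Psi$ come from a finite list, and $\Psi$ is analytic and non-vanishing on a fixed compact set containing its arguments. Differentiating gives $|y-y_0||\partial_yg|\le C|g|$. So the points in question have $|y-y_0|\le C\epsilon$.

**(S5) Integration.** A finite parametric integral of a tame function is a polynomial in tame functions and their logarithms (Comte et al., 2000; Cluckers and Miller, 2011, Theorem 1.3). It is therefore definable in the o-minimal structure $\mathbb R_{\rm an,exp}$.

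**(S6) Stochastic Approximation.** We use two results of Davis et al. (2020).

The first is a chain rule (their Section 5). Let $J$ be Lipschitz and definable in an o-minimal structure. Along any absolutely continuous curve, at almost every time, $\dot J=g\cdot\dot w$ for all $g\in\partial J(w)$.

The second is this case of their Theorem 3.2. Let $w_{k+1}=w_k+\alpha_k(y_k+e_k)$ stay in a compact set, with $\alpha_k$ as in Section 2.2, $y_k$ bounded and $\sum\alpha_ke_k$ convergent. Let $\mathcal G$ be a map on that set with closed convex values, such that $\operatorname{dist}(y_k,\mathcal G(\bar w))\to0$ along every subsequence with $w_k\to\bar w$. Let $J$ be continuous and take finitely many values on the zeros of $\mathcal G$. Suppose that $J$ is non-decreasing and non-constant along every solution of $\dot w\in\mathcal G(w)$ that does not start at a zero. Then $J(w_k)$ converges, and every limit point of $(w_k)$ is a zero of $\mathcal G$.

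## Appendix B. Counterexample for Learning without the Switching Update

This appendix proves Proposition 4. Take the one-step Toy Problem
$$f_0(x,a)=x+a,\qquad r_0=-\tfrac12a^2,\qquad r_1(y)=-y^2,\qquad\mathcal A=[-2,2].$$
Let the start point $x$ be uniform on $(-1,1)$, and let $|w|<\frac1{20}$.

Choose $C^2$ splines $b_0$ and $b_1$ that equal $|y|$ and $\operatorname{sgn}y$ for $|y|\ge\frac1{10}$, and that satisfy $b_0\le\frac1{10}$ and $|b_1|\le1$ in between. Define
$$V_1(y,w)=b_0(y)+w\big(y-\tfrac32b_1(y)\big).$$

**The Greedy Policy.** Write $y=x+a$. If $|y|\le\frac1{10}$, then $Q\le V_1<\frac14$. If $sy\ge\frac1{10}$, with $s=\pm1$, then
$$Q=-\tfrac12a^2+(w+s)(x+a)-\tfrac32sw .$$
This quadratic peaks at $a=w+s$, with height $wx+\frac12(1+w^2)+s(x-\frac w2)$. The higher peak has $s=\operatorname{sgn}(x-\frac w2)$, and its height is at least $\frac9{20}$. It is feasible, since $|a|<2$ and $sy=1+|x-\frac w2|+\frac32sw>\frac1{10}$. So for $x\ne\frac w2$ the greedy action is
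$$a=w+\operatorname{sgn}(x-\tfrac w2).$$

**The Objective and the Update.** We have $\mathbb Es=-\frac w2$. Hence $\mathbb Ea=\frac w2$, $\mathbb Ea^2=1$ and $\mathbb E(xa)=\frac12-\frac18w^2$. Since $R^\pi=-\frac32a^2-2xa-x^2$,
$$J(w)=-\tfrac{17}6+\tfrac14w^2 .$$
Along the greedy trajectory, $\partial_wG_1=\Omega_1=1$, $G_1=a$ and $G'_1=-2(x+a)$. So $u=-3a-2x$, and $\mathbb Eu=-\frac32w$.

Now add $\kappa b_1(y)$ to the final reward. This term is locally constant at every state that a greedy trajectory reaches, so it changes no derivative there. It does not enter $Q$, so the trajectories are also unchanged. However, it adds $\kappa\,\mathbb Es=-\kappa w/2$ to $J$. For $\kappa\neq0$, the weight $w=0$ to which the update leads is not even stationary. ∎

**Remark:** The example gives a check on Theorem 8. The switch is at $x=w/2$, where $\nu=1$, $[q_0]=2$, $[\nabla_wV_1]=-1$ and $[V'_1-V_1]=-8w$. So $v=4w$, and $U=-\frac32w+\frac12\cdot4w=\frac12w=dJ/dw$.

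**Remark:** From the fixed start point $x=\frac1{100}$, the total reward jumps at $w=\frac1{50}$. So Theorem 8 needs a random start point. The same jump appears in $J$ if we keep the random start point but add a first step that sends every state to $\frac1{100}$. So the twist condition cannot be omitted either. Adding such a collapsing step to the example in Theorem 11 shows the same for the results of Section 3.

## References

Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert and F. Bach. Learning with differentiable perturbed optimizers. *NeurIPS*, 2020.

S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

R. Cluckers and D. J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Mathematical Journal*, 156, 2011. arXiv:0911.4373.

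G. Comte, J.-M. Lion and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois Journal of Mathematics*, 44, 2000.

D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 20, 2020. arXiv:1804.07795.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84, 1996.

M. Fairbank. Reinforcement learning by value gradients. arXiv:0803.3539, 2008.

M. Fairbank and E. Alonso. The local optimality of reinforcement learning by value gradients, and its relationship to policy gradient learning. arXiv:1101.0428, 2011.

M. Fairbank and E. Alonso. The divergence of reinforcement learning algorithms with value-iteration and function approximation. *IJCNN*, 2012. arXiv:1107.4606.

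M. Fairbank, E. Alonso and D. Prokhorov. An equivalence between adaptive dynamic programming with a critic and backpropagation through time. *IEEE Transactions on Neural Networks and Learning Systems*, 24(12):2088–2100, 2013.

V. F. Krotov. *Global Methods in Optimal Control Theory*. Marcel Dekker, 1996.

W. Lee, H. Yu and H. Yang. Reparameterization gradient for non-differentiable models. *NeurIPS*, 2018.

J.-M. Lion and J.-P. Rolin. Théorème de préparation pour les fonctions logarithmico-exponentielles. *Annales de l'Institut Fourier*, 47(3):859–884, 1997.

D. McAllester, T. Hazan and J. Keshet. Direct loss minimization for structured prediction. *NIPS*, 2010.

D. Silver, G. Lever, N. Heess, T. Degris, D. Wierstra and M. Riedmiller. Deterministic policy gradient algorithms. *ICML*, 2014.

E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12, 2002.

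H. J. T. Suh, M. Simchowitz, K. Zhang and R. Tedrake. Do differentiable simulators give better policy gradients? *ICML*, 2022.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

P. J. Werbos. Stable adaptive control using new critic designs. arXiv:adap-org/9810001, 1998.
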